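# The bandwidth needed to generate feedback-Nash policies near formation in analytic differential graphical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much neighbor-to-neighbor communication is needed to generate feedback-Nash policies in the formation tracking game with relative control errors. The agents have known, heterogeneous, analytic dynamics that satisfy matching and stabilizability conditions. The results concern the equilibrium that extends the agents' linear-quadratic regulators, in a neighborhood of the formation whose radius is inversely proportional to an explicit graph constant. For every $\gamma>1$ and every directed graph with a spanning tree, the equilibrium policies are generated with relative accuracy $\varepsilon$ by a protocol in which each agent broadcasts at most $\varepsilon^{-\gamma}$ scalar signals besides its state and velocity. The bound is independent of the size, degrees, and depth of the graph, and no agent needs another agent's model. The resulting policies are exponentially stabilizing and form an $O(\varepsilon^2)$-equilibrium. The exponent one is shown to be optimal. On acyclic graphs with a resting leader, every $\gamma>0$ is attainable.

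## I. Introduction

A group of agents that follows a leader in formation can be modeled as a differential graphical game [2]. Each agent is charged for its own neighborhood error and effort, and optimality is understood in the feedback-Nash sense. The costs are local, but the equilibrium policies generally are not.

In [1], Kamalapurkar, Klotz, Walters, and Dixon make the infinite-horizon game feasible for heterogeneous nonlinear agents by penalizing a relative control error. Assuming that an equilibrium with differentiable value functions exists, they approximate it online. Each agent uses the states, policy weights, and model estimates of all agents from which it can be reached. The traffic on a link can therefore grow with the network, and [1] closes by asking for a decentralized method.

Two approaches to decentralization have been studied. In [3], the costs of linear agents are redesigned so that a distributed equilibrium exists; however, this changes the game. The second approach ignores distant agents, which is justified when influence decays with graph distance. Such decay is established for optimal control in [4], [5], and for closed-loop games with a chain structure in [6]. Recently, it has been established for stochastic games on sparse graphs under monotonicity or contraction conditions [7], [8]. However, the number of agents that must be retained grows with the degrees of the graph. Moreover, in the game of [1], no fixed observation radius gives arbitrarily good accuracy on all graphs (Theorem 4). Communication requirements have been studied for resource allocation [9], smooth functions [10], and finite games [11], but those results do not address feedback policies.

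Dependence on distant agents is not expensive in itself, since one consensus signal delivers a weighted sum over the whole network. The difficulty is that each agent needs the derivative of its own value with respect to its own error. These are derivatives in $N$ different directions, and on a directed cycle each perturbation returns to the agent that caused it. The technique developed here lets many agents probe the network at once. They are grouped so that their perturbations interfere little, and the number of groups depends only on the accuracy.

The primary contribution of this paper is the optimal communication exponent for the game of [1] with quadratic costs, near the formation and under Assumptions 1–3 below.

1. An equilibrium that extends the linear-quadratic regulators exists on every graph with a spanning tree (Theorem 1).
2. For every $\gamma>1$, it is generated with accuracy $\varepsilon$ using at most $\varepsilon^{-\gamma}$ scalar signals per agent, on every such graph. On acyclic graphs with a resting leader, every $\gamma>0$ suffices (Theorem 2).
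3. Some cyclic graphs require order $1/\varepsilon$ numbers on a single link, and exact evaluation requires order $N$ (Theorem 3).

The neighborhood depends on $\gamma$ and on the graph constant in (1). The protocol is designed offline from the graph, and online identification is not considered.

Several tools are borrowed. The power series method is due to Al'brekht and Lukes [12], [13]. Probing by color classes comes from sparse numerical linear algebra [14], [15]. Differentiation of a protocol is forward-mode algorithmic differentiation [16], and the final truncation is a standard thresholding argument [17].

## II. Notation

For a vector belonging to one agent, $|\cdot|$ is the Euclidean norm. For a stacked vector, $|\xi|\triangleq\max_i|\xi_i|$. For a linear or multilinear map, $|\cdot|$ is the operator norm over complex arguments. Transposition does not involve conjugation. Given agent matrices $B_i$, the symbol $B$ denotes the corresponding block diagonal matrix. A superscript $(d)$ denotes a homogeneous term of degree $d$.

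The letter $C$ and the symbol $O(\cdot)$ involve constants that may change from line to line. They depend only on the state dimension $n$, the constant $L$ in the assumptions, and the chosen exponent $\gamma$. In particular, they never depend on the graph, on $d$, or on $\varepsilon$.

## III. Graph Theory Preliminaries

The agents are indexed by $\mathcal N=\{1,\dots,N\}$ and the leader by $0$. The weight $a_{ij}\ge0$ is positive exactly when there is an edge $(j,i)$, over which $i$ receives information from $j$. The weights satisfy $a_{ii}=0$ and $\sum_{j=0}^Na_{ij}=1$. Every agent is reachable from the leader. The set $\mathcal S_i$ consists of $i$ and all agents from which $i$ is reachable, so that $\mathcal S_j\subseteq\mathcal S_i$ for $j\in\mathcal S_i$.

Let $\mathcal A\triangleq[a_{ij}]_{i,j\in\mathcal N}$. Reachability implies that $G\triangleq(I-\mathcal A)^{-1}=\sum_{k\ge0}\mathcal A^k$ exists. Let $G_i$ be its $i$th row, let $G_0\triangleq0$, and define

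$$
\tau\triangleq\max_i\|G_i\|_1,\qquad 
\Lambda\triangleq\max\Big\{\tau,\ \max_i\sum_{j=0}^Na_{ij}\|G_i-G_j\|_1^2\Big\}. \tag{1}
$$

Then $1\le\tau\le\Lambda\le4\tau^2$. For a directed tree, $\Lambda$ is the depth.

The following lemma is a form of the $\ell^1$ paving lemma [18], and a weighted form of the majority coloring theorem [19], [20]. The proof follows [19].

**Lemma 1.** Let $b_{ij}\ge0$ satisfy $\sum_{j\ne i}b_{ij}\le1$ for all $i\in\mathcal N$. For every integer $k\ge1$ there is a coloring $\chi:\mathcal N\to\{1,\dots,k\}$ such that

$$
\sum_{j\ne i,\ \chi(j)=\chi(i)}b_{ij}\le 4/k\qquad\text{for all } i.
$$

*Proof:* The case $N=1$ is trivial. Otherwise, choose a row-stochastic matrix $[b'_{ij}]$ with zero diagonal and positive off-diagonal entries $b'_{ij}\ge b_{ij}/2$. Let $\pi>0$ be its stationary distribution, and let $\chi$ minimize $\sum_{\chi(i)=\chi(j)}\pi_ib'_{ij}$.

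For fixed $i$, the $k$ numbers $\sum_{j:\chi(j)=l}(\pi_ib'_{ij}+\pi_jb'_{ji})$ add up to $2\pi_i$. The one with $l=\chi(i)$ is the smallest, since otherwise recoloring $i$ would lower the objective. Hence $\sum_{j:\chi(j)=\chi(i)}b'_{ij}\le2/k$. ∎

## IV. Problem Formulation

### A. Formation tracking game

The agents and the leader evolve for $t\geq0$ according to

$$
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad \dot x_0=f_0(x_0),
$$

where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^{m_i}$. The desired trajectories are $x_{di}(t)\triangleq x_0(t)+x_{di0}$, with constant offsets $x_{di0}$ and $x_{d00}=0$. Let $x_{dij}\triangleq x_{di0}-x_{dj0}$ and $z_i\triangleq x_i-x_{di}$, so that $z_0=0$. Following [1], the tracking errors and the relative control errors are

$$
e_i\triangleq\sum_{j=0}^Na_{ij}(x_i-x_j-x_{dij}),\qquad 
\mu_i\triangleq\sum_{j=0}^Na_{ij}(u_i-u_{ij}), \tag{2}
$$

where, for every edge $(j,i)$ including those with $j=0$,

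$$
u_{ij}\triangleq g_i^+(x_j+x_{dij})\big(\dot x_j-f_i(x_j+x_{dij})\big),\qquad g_i^+\triangleq(g_i^Tg_i)^{-1}g_i^T .
$$

Thus $z_i=\sum_jG_{ij}e_j$. Agent $i$ selects $\mu_i$ to minimize

$$
J_i\triangleq\int_{t_0}^\infty\big(e_i^TQ_ie_i+\mu_i^TR_i\mu_i\big)\,dt .
$$

A constant $L\ge1$ is fixed throughout.

**Assumption 1.** The velocity $\dot x_0$ is bounded by $L$ and is $L$-Lipschitz. The functions $f_i$, $g_i$, and $g_i^+$ extend holomorphically to the complex $1/L$-neighborhood of $\{x_{di}(t):t\ge0\}$, where they are bounded by $L$.

**Assumption 2.** For every edge $(j,i)$, the identity $f_i(x_j+x_{dij})+g_i(x_j+x_{dij})u_{ij}=\dot x_j$ holds whenever $|z_j|<1/L$, for all inputs of node $j$.

Assumption 2 is the matching condition of [1], imposed near the desired trajectory rather than only on it. It is automatic if the matrices $g_i$ are square. It holds for fully actuated Euler–Lagrange agents with zero velocity offsets that follow a second-order leader. It also holds for kinematic wheels that follow a kinematic wheel with zero heading offsets.

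### B. Error dynamics

To facilitate the analysis, let $B_i(t)\triangleq g_i(x_{di}(t))$ and

$$
\begin{aligned}
U_i(t,z,v)&\triangleq g_i^+(x_{di}+z)\big(\dot x_0+v-f_i(x_{di}+z)\big),\\
\phi_i(t,z,v)&\triangleq f_i(x_{di}+z)-\dot x_0+\big(g_i(x_{di}+z)-B_i\big)U_i(t,z,v).
\end{aligned}
$$

The function $\phi_i$ is affine in $v$, and is independent of $v$ when $z=0$. Hence

$$
\phi_i=\phi_i(t,0,0)+A_i(t)z+\sum_{d\ge2}\phi_i^{(d)}(t,z,v).
$$

By Cauchy's estimates, the coefficients of $\phi_i^{(d)}$ and their Lipschitz constants in $t$ are at most $C^d$.

The dynamics give $\dot z_i=\phi_i(t,z_i,\dot z_i)+B_iu_i$, and Assumption 2 gives $\dot z_j=\phi_i(t,z_j,\dot z_j)+B_iu_{ij}$. Subtracting and averaging,

$$
\dot e_i=A_ie_i+B_i\mu_i+\sum_{d\ge2}\sum_{j=0}^Na_{ij}\Big(\phi_i^{(d)}(t,z_i,\dot z_i)-\phi_i^{(d)}(t,z_j,\dot z_j)\Big). \tag{3}
$$

The relative control error therefore decouples the linearized game on every graph, even for heterogeneous agents (cf. [21] for integrators). The construction below rests on this property.

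**Assumption 3.** The eigenvalues of the symmetric matrices $Q_i$ and $R_i$ lie in $[1/L,L]$. The equation

$$
-\dot P_i=A_i^TP_i+P_iA_i+Q_i-P_iB_iR_i^{-1}B_i^TP_i
$$

has a symmetric solution on $[0,\infty)$ with eigenvalues in $[1/L,L]$.

Assumption 3 is a uniform stabilizability condition on each agent separately. The matrix $P_i$ is the value matrix of the agent's linearized problem. Hence it is unique, and it is constant if the leader is at rest.

Define $\xi_i\triangleq\Lambda P_i^{1/2}e_i$ and $\nu_i\triangleq\Lambda R_i^{1/2}\mu_i$. The game becomes

$$
\dot\xi=\tilde A\xi+\tilde B\nu+E(t,\xi)+K(t,\xi;\dot\xi),\qquad 
\tilde J_i\triangleq\Lambda^2J_i=\int_{t_0}^\infty\big(\xi_i^T\tilde Q_i\xi_i+\nu_i^T\nu_i\big)dt, \tag{4}
$$

where

$$
\tilde A=\big(P^{1/2}A+\tfrac{d}{dt}P^{1/2}\big)P^{-1/2},\quad \tilde B=P^{1/2}BR^{-1/2},\quad \tilde Q=P^{-1/2}QP^{-1/2}.
$$

Here $E=\sum_{d\ge2}E^{(d)}$, and $K(t,\xi;\eta)=\sum_{d\ge2}K^{(d)}$ is linear in $\eta$. Their terms are given by

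$$
\begin{gathered}
E_i^{(d)}+K_i^{(d)}=\Lambda P_i^{1/2}\sum_{j=0}^Na_{ij}\big(\phi_i^{(d)}(t,\omega_i)-\phi_i^{(d)}(t,\omega_j)\big),\\
\omega_j\triangleq\Lambda^{-1}\sum_kG_{jk}y_k,\qquad 
y_k\triangleq\Big(P_k^{-1/2}\xi_k,\ \big(\tfrac{d}{dt}P_k^{-1/2}\big)\xi_k+P_k^{-1/2}\eta_k\Big).
\end{gathered}\tag{5}
$$

All the agent matrices above are bounded and Lipschitz with constant $C$. With $\bar A\triangleq\tilde A-\tilde B\tilde B^T$ and $\lambda\triangleq1/(2L^2)$, the Riccati equation reads

$$
\bar A_i+\bar A_i^T=-\tilde Q_i-\tilde B_i\tilde B_i^T\le-2\lambda I. \tag{6}
$$

The transition matrix of $\bar A_i$ thus satisfies $|\Phi_i(\sigma,t)|\le\exp(-\lambda(\sigma-t))$ for $\sigma\ge t$.

The game is studied in the set

$$
\Omega_\delta\triangleq\big\{(t,e):\ \max_i\,(e_i^TP_i(t)e_i)^{1/2}<\delta/\Lambda\big\}=\{|\xi|<\delta\}.
$$

On a chain, $\Omega_\delta$ allows errors of order $\delta/N$ on all links, and hence displacements $z_i$ of order $\delta$.

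A deviation of one agent is *admissible* if it is a measurable control that keeps the trajectory in $\Omega_\delta$ while the other agents retain their policies. A policy profile that keeps $\Omega_\delta$ invariant is a *feedback-Nash equilibrium in $\Omega_\delta$* if no admissible deviation, from any initial point, lowers the deviating agent's cost.

### C. Communication protocols

Each agent knows the time and its *own model* $(f_i,g_i,Q_i,R_i,x_{di}(\cdot))$. Given $f_0$, the last item is obtained by relaying $x_0(0)$ and the offsets once along the spanning tree. Neighbors exchange states and velocities, as (2) already requires. These $2n$ signals are not counted below.

A *protocol with $M$ channels* is an ordered list of $M$ scalar channels. On each channel, agent $i$ computes a number $v_i$ from its local input and from the numbers it received on earlier channels. It broadcasts one number $w_i$ and receives $\sum_{j\in\mathcal N}a_{ij}w_j$. A channel is of one of two types:

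$$
\text{direct: } w_i=v_i,\qquad\qquad \text{consensus: } w_i=v_i+\sum_{j\in\mathcal N}a_{ij}w_j .
$$

Finally, each agent computes an output. The local computations are polynomials whose coefficients depend only on time, the graph, and the agent's own model.

A consensus channel has the unique solution $w=Gv$, which is the limit of ordinary neighbor averaging. Remark 2 replaces this limit by finitely many rounds.

## V. Series Solution of the Hamilton–Jacobi Equations

Write $DV(t,\xi;\eta)\triangleq\nabla_\xi V\,\eta$, and let $W(t,\xi;\eta)\triangleq DV(t,\xi;(I-K)^{-1}\eta)$. The Hamilton–Jacobi (HJ) equations for (4) are

$$
\begin{gathered}
\partial_tV_i+W_i\big(t,\xi;\tilde A\xi+\tilde B\nu+E\big)+\xi_i^T\tilde Q_i\xi_i+\nu_i^T\nu_i=0,\\
\nu_i=-\tfrac12\tilde B_i^T(\nabla_{\eta_i}W_i)^T,\qquad 
W(t,\xi;\eta)=DV(t,\xi;\eta)+W\big(t,\xi;K(t,\xi;\eta)\big).
\end{gathered}\tag{7}
$$

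### A. The recursion

A *field* of degree $d$ has components

$$
F_i(t,\xi)=\sum_{\mathbf j\in\mathcal N^d}F_{i\mathbf j}(t)(\xi_{j_1},\dots,\xi_{j_d}),
$$

where the *blocks* $F_{i\mathbf j}$ are real multilinear maps. A *form* of degree $d\ge2$ is defined in the same way, with $\eta_{j_d}$ as its last argument. Fields and forms are called *arrays*. They are symmetrized in the $\xi$ arguments, which does not increase any norm used below.

The arrays depend on the agents' models. These range over a fixed family of games on the given graph, all satisfying Assumptions 1–3 with the same dimensions and the same $L$. Define

$$
|T|_d\triangleq\sup_{\text{models}}\Big(\sup_t|T(t)|+\frac1d\operatorname{Lip}_tT\Big),\qquad 
\|F_i\|\triangleq\sum_{\mathbf j}|F_{i\mathbf j}|_d,\qquad \|F\|\triangleq\max_i\|F_i\|.
$$

In particular, $|F(t,\xi)|\le\|F\||\xi|^d$ for a field and complex $\xi$. The supremum over models will make the protocol design independent of them.

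Five operations are needed:

- **(P1)** multiplication of a field by $\tilde B$ or $\tilde B^T$;
- **(P2)** the product of fields, $(F\cdot F')_i\triangleq F_i^TF_i'$;
- **(P3)** substitution of an array into a form, $Z\circ F\triangleq Z(t,\xi;F)$;
- **(P4)** the diagonal of a scalar-valued form, $(\Delta Z)_i\triangleq(\nabla_{\eta_i}Z_i)^T$;
- **(P5)** the map $F\mapsto D\mathcal IF$, where $\mathcal IF(t,\xi)\triangleq\int_t^\infty F(\sigma,\Phi(\sigma,t)\xi)\,d\sigma$.

The field $V=\mathcal IF$ is the only solution of $\partial_tV+DV\circ(\bar A\xi)=-F$ with bounded blocks. Indeed, the difference of two such solutions is constant along trajectories that tend to zero.

By (6), the lowest-order terms of (7) are solved by

$$
V_i^{(2)}=\xi_i^T\xi_i,\qquad W_i^{(2)}=2\xi_i^T\eta_i,\qquad \nu^{(1)}=-\tilde B^T\xi .
$$

At degree $d\ge3$, the unknown $\nu^{(d-1)}$ enters the first equation of (7) through $W^{(2)}\circ\tilde B\nu^{(d-1)}+2\nu^{(1)}\cdot\nu^{(d-1)}$, which vanishes. Hence, given these lowest-order terms, (7) is equivalent to

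$$
\begin{aligned}
Y^{(d)}&=\sum_{a=2}^{d-1}W^{(a)}\circ K^{(d+1-a)},\\
S^{(d)}&=Y^{(d)}\circ(\bar A\xi)+W^{(2)}\circ E^{(d-1)}+\sum_{a=3}^{d-1}W^{(a)}\circ X^{(d+1-a)}+\sum_{a=2}^{d-2}\nu^{(a)}\cdot\nu^{(d-a)},\\
V^{(d)}&=\mathcal IS^{(d)},\qquad W^{(d)}=D\mathcal IS^{(d)}+Y^{(d)},\qquad \nu^{(d-1)}=-\tfrac12\tilde B^T\Delta W^{(d)},
\end{aligned}\tag{8}
$$

where $X^{(b)}\triangleq\tilde B\nu^{(b)}+E^{(b)}$.

### B. Growth of the terms

The recursion will be estimated in three different ways, and the following definition covers all of them. A *gauge with constant $\Gamma\ge1$* is a subadditive map $\langle\cdot\rangle$ from arrays to $[0,\infty]$ such that:

- $\langle aF\rangle\le\langle F\rangle$ for real $|a|\le1$;
- the linear operations (P1), (P4), and (P5) increase it by a factor of at most $\Gamma$;
- its value on (P2) or (P3) is at most $\Gamma$ times the product of its values on the arguments;
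- $\langle\bar A\xi\rangle,\langle W^{(2)}\rangle\le\Gamma$ and $\langle E^{(d)}\rangle,\langle K^{(d)}\rangle\le\Gamma^d$.

**Lemma 2.** For every gauge and every $d\geq3$, the numbers $\langle W^{(d)}\rangle$, $\langle S^{(d)}\rangle$, and $\langle\nu^{(d-1)}\rangle$ are at most $\Gamma_1^d$, where $\Gamma_1$ depends only on $\Gamma$.

*Proof:* Let $b_k\triangleq\langle W^{(k+2)}\rangle$. Then $b_0\le\Gamma$ and $\langle\nu^{(k+1)}\rangle\le\Gamma^2b_k$. By (8), for $k\ge1$, both $b_k$ and $\langle S^{(k+2)}\rangle$ are at most

$$
\Gamma'\Big(\sum_{l=0}^{k-1}\Gamma^{k-l}b_l+\sum_{l=1}^{k-1}b_lb_{k-l}\Big),
$$

with $\Gamma'$ depending only on $\Gamma$. By induction, they are bounded by the $k$th Taylor coefficient of the solution $\psi(x)$ of

$$
\psi=\Gamma'\Big(\frac{\Gamma x}{1-\Gamma x}(\Gamma+\psi)+\psi^2\Big),\qquad\psi(0)=0 .
$$

This solution is analytic at zero by the implicit function theorem. ∎

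**Lemma 3.** The norm $\|\cdot\|$ is a gauge with constant $C$. Furthermore, $\|\mathcal IF\|\le C\|F\|/d$ for fields of degree $d$.

*Proof:* The bound for (P1) is immediate. Summation over blocks gives

$$
\|F\cdot F'\|\le\|F\|\|F'\|,\quad\|Z\circ F\|\le\|Z\|\|F\|,\quad\|\Delta Z\|\le2\|Z\|,\quad\|DF\|\le d\|F\|.
$$

The factor two accounts for the change of degree in $|\cdot|_d$.

Since $\Phi$ is block diagonal, $\mathcal I$ acts on each block separately. Consider a block $T$, normalized so that $|T|_d=1$. Let $\Psi(\sigma,t)$ be $T(\sigma)$ composed with $\Phi_{j_1}(\sigma,t),\dots,\Phi_{j_d}(\sigma,t)$ in its respective arguments. For $\sigma\geq t$, almost everywhere,

$$
|\Psi|\le\exp(-\lambda d(\sigma-t)),\quad|\partial_\sigma\Psi|\le Cd\exp(-\lambda d(\sigma-t)),\quad\partial_t\Psi=-\mathcal B(t)\Psi. \tag{9}
$$

Here $\mathcal B(t)$ inserts $\bar A(t)$ into one argument at a time and adds the results. It is independent of $\sigma$ and has norm at most $Cd$. The integral $\int_t^\infty\Psi\,d\sigma$ is therefore bounded by $1/(\lambda d)$, and its derivative is bounded by $C$. This proves the bounds for $\mathcal I$ and (P5).

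It remains to bound (5). Since $\sum_{j=0}^Na_{ij}(\omega_i-\omega_j)=y_i/\Lambda$, Taylor's formula expresses the sum in (5) as

$$
\frac1\Lambda\nabla\phi_i^{(d)}(\omega_i)\,y_i-\sum_{j=0}^Na_{ij}\int_0^1(1-\sigma)\,\nabla^2\phi_i^{(d)}\big(\omega_i+\sigma(\omega_j-\omega_i)\big)(\omega_j-\omega_i,\omega_j-\omega_i)\,d\sigma .
$$

Regard $(\xi_k,\eta_k)$ as a single variable. By (1),

$$
\|y_i\|\le C,\qquad\|\omega_j\|\le C\tau/\Lambda\le C,\qquad\sum_{j=0}^Na_{ij}\|\omega_j-\omega_i\|^2\le C/\Lambda .
$$

The sum thus has norm at most $C^d/\Lambda$, which cancels the factor $\Lambda$ in (5). Extracting the part that is linear in $\eta$ costs at most a factor $d$. Hence $\|E^{(d)}\|,\|K^{(d)}\|\le C^d$. ∎

### C. The equilibrium

**Theorem 1.** Provided Assumptions 1–3 hold, there is $\delta_0=\delta_0(n,L)>0$ such that the following statements hold on every graph with a spanning tree rooted at the leader.

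(a) In $\Omega_{\delta_0}$, the relations (2) determine $u$ uniquely from $\mu$.

(b) The series $V=\sum V^{(d)}$ and $\nu^*=\sum\nu^{(d)}$ converge in $\Omega_{\delta_0}$. They form the only power series solution of (7) with bounded blocks and leading term $V^{(2)}$.

(c) For every $\delta\le\delta_0$, the policies $\mu_i^*\triangleq\Lambda^{-1}R_i^{-1/2}\nu_i^*$ form a feedback-Nash equilibrium in $\Omega_\delta$. The policy $\mu_i^*$ depends only on $t$ and on the errors of $\mathcal S_i$.

*Proof:* By Lemmas 2 and 3, the series and their first derivatives converge uniformly on a complex ball $|\xi|\le1/C$. Uniqueness follows from (8). Each operation preserves the dependence of component $i$ on $\mathcal S_i$ alone.

On a smaller ball, $|K(t,\xi;\eta)|\le C|\xi||\eta|\le|\eta|/2$. By (4), two inputs $u$ with the same $\mu$ then produce the same velocities. They coincide because every $g_i$ has full column rank. The affine map $u\mapsto\mu$ is therefore injective, and hence bijective.

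Let all agents other than $i$ use policies of the form $-\tilde B_j^T\xi_j+O(|\xi|^2)$, as $\nu^*$ does. Then (4) gives $\dot\xi=\bar A\xi+O(|\xi|^2)+O(|\xi_i|+|\nu_i|)$. For $|\xi|<2\delta_0$ with $\delta_0$ small, (6) yields

$$
\tfrac{d}{dt}|\xi|\le-\tfrac\lambda2|\xi|+C(|\xi_i|+|\nu_i|)\quad\text{a.e.} \tag{10}
$$

If agent $i$ also uses such a policy, the last term is absent. In that case the balls are invariant and $|\xi|$ decays exponentially, also for complex states.

For an admissible deviation of finite cost, the last term in (10) is square integrable. Hence $\xi\to0$ and

$$
\sup_t|\xi|^2+\int_{t_0}^\infty|\xi|^2dt\le C\big(|\xi(t_0)|^2+\tilde J_i\big). \tag{11}
$$

When the other agents use $\nu^*$, completing the square in (7) gives

$$
\tilde J_i=V_i(t_0,\xi(t_0))+\int_{t_0}^\infty|\nu_i-\nu_i^*|^2dt .
$$

Thus $\nu_i^*$ is a best response. ∎

**Remark 1.** The estimate (11) also holds up to an exit time. For $|\xi(t_0)|\le\delta/C$, leaving $\Omega_\delta$ therefore costs more than $V_i$. From such states no deviation is profitable, however the policies are extended outside $\Omega_\delta$.

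In the following, a profile $\hat\mu$ is said to have *accuracy $\varepsilon$ in $\Omega_\delta$* if

$$
|\hat\mu(t,e)-\mu^*(t,e)|\le\varepsilon|e|\qquad\text{for all }(t,e)\in\Omega_\delta .
$$

## VI. Approximation of the Operations by Protocols

An array is *$M$-computable* if a protocol with at most $M$ channels returns its $i$th component to agent $i$, for every model in the family. The local input is $\xi_i$ for a field and $(\xi_i,\eta_i)$ for a form.

Operation (P1) needs no channels. For (P2) and (P3), two protocols are run in succession and their channel counts add. If $F$ is $M$-computable, then $DF$ is $2M$-computable, since each message can be sent together with its derivative in the direction $\eta$.

The arrays $E^{(d)}$ and $K^{(d)}$ are $C^d$-computable. Indeed, $2n$ consensus channels deliver $\omega_i$ to agent $i$. The agents then broadcast the monomials of degree $d$ in $\omega_i$ on direct channels, and each combines the received averages using its own coefficients. A second run with $\eta=0$ separates $E^{(d)}$ from $K^{(d)}$.

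The operations $\Delta$ and $\mathcal I$ have to be approximated.

**Lemma 4.** Let $Z$ be an $M$-computable scalar-valued form. For each integer $k\ge1$ there is an $nkM$-computable field $\Delta_kZ$ such that

$$
\|\Delta Z-\Delta_kZ\|\le8\|Z\|/k .
$$

If the graph is acyclic, then $\Delta Z$ itself is $M$-computable.

*Proof:* Assume $Z\ne0$. Apply Lemma 1 to $b_{il}\triangleq\|Z\|^{-1}\sum_{\mathbf j:\,j_d=l}|Z_{i\mathbf j}|_d$, and set

$$
(\Delta_kZ)_i\triangleq\sum_{l:\ \chi(l)=\chi(i)}(\nabla_{\eta_l}Z_i)^T .
$$

The terms with $l\ne i$ have total norm at most $2(4/k)\|Z\|$.

For each color and each coordinate vector of $\mathbb R^n$, run the protocol for $Z$ with $\eta_l$ equal to that vector on that color class and zero elsewhere. Agent $i$ reads $(\Delta_kZ)_i$ from the $n$ runs of its own color. The numbers $b_{il}$ involve a supremum over models, so one coloring serves the whole family.

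On an acyclic graph, $i\notin\mathcal S_j$ for every edge $(j,i)$. Hence nothing that agent $i$ receives depends on $\eta_i$, and it obtains $\nabla_{\eta_i}Z_i$ by differentiating its local computation. ∎

**Lemma 5.** Let $F$ be an $M$-computable field of degree $d$, and let $k\ge1$ be an integer.

(a) There is a $Ck\ln(2k)M$-computable field within $C\|F\|/(kd)$ of $\mathcal IF$.

(b) If $F$ and $\bar A$ are time-invariant, there is a time-invariant $kM$-computable field within $C\varrho^k\|F\|/d$ of $\mathcal IF$, where $\varrho=\varrho(n,L)<1$.

*Proof:* (a) Let $\bar\sigma$ denote $\sigma$ rounded up to a multiple of $1/(kd)$. Let $H\triangleq\lambda^{-1}\ln(2k)$, and define

$$
\mathcal I_kF(t,\xi)\triangleq\int_t^{t+H/d}F\big(\bar\sigma,\Phi(\bar\sigma,t)\xi\big)\,d\sigma .
$$

This is a weighted sum of at most $kH+2$ evaluations of $F$. Their inputs $\Phi_i(\bar\sigma,t)\xi_i$ are locally available, which gives the channel count.

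For a normalized block as in (9), let $\mathcal E(t)$ be the corresponding block of $\mathcal IF-\mathcal I_kF$. Rounding and truncation each contribute at most $C/(kd)$ to $|\mathcal E|$. Because the grid does not move with $t$,

$$
\dot{\mathcal E}=\Psi(\bar t,t)-\Psi(t,t)-\Psi\big(\overline{t+H/d},t\big)-\mathcal B(t)\mathcal E\quad\text{a.e.}
$$

By (9), $|\dot{\mathcal E}|\le C/k$. Thus $|\mathcal E|_d\le C/(kd)$, and summation over blocks proves (a).

(b) By (6), there are $\beta=\beta(n,L)$ and $\varrho<1$ with $|I+\bar A_i/\beta|\le\varrho$. Let $\mathcal LF\triangleq DF\circ(\bar A\xi)$. Euler's identity gives

$$
\mathcal TF\triangleq F+\frac{\mathcal LF}{\beta d}=\frac1d\,DF\circ\big((I+\bar A/\beta)\xi\big).
$$

Hence $\|\mathcal T\|\le\varrho$ and $\mathcal I=-\mathcal L^{-1}=(\beta d)^{-1}\sum_{l\ge0}\mathcal T^l$. The first $k$ terms approximate $\mathcal IF$ with the stated error. They are a linear combination of

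$$
\mathcal L^lF=\partial_\sigma^lF(\exp(\sigma\bar A)\xi)\big|_{\sigma=0},\qquad l<k .
$$

All of these are computed by sending each message together with its first $k-1$ derivatives in $\sigma$. ∎

## VII. Bandwidth and Stability Analysis

Using the finest approximation at every step of (8) would multiply the channel count by about $1/\varepsilon$ per step. The following gauge avoids this loss by weighing the size of each term against its cost. For $0<\alpha<1$, define

$$
\langle F\rangle_\alpha\triangleq\inf\sum_lM_l^{1-\alpha}\|F^l\|^\alpha .
$$

The infimum is over norm-convergent decompositions $F=\sum_lF^l$ into arrays of the same type and degree, where $F^l$ is $M_l$-computable and $M_l\ge1$. If the displayed sum is finite, the decomposition converges absolutely. Hence $\langle\cdot\rangle_\alpha$ is countably subadditive.

**Lemma 6.** For $\alpha\in(1/2,1)$, $\langle\cdot\rangle_\alpha$ is a gauge whose constant depends only on $n$, $L$, and $\alpha$. If the graph is acyclic and the leader is at rest, the same holds on time-invariant arrays for every $\alpha\in(0,1)$.

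*Proof:* The scaling property is clear. The bounds on $\bar A\xi$, $W^{(2)}$, $E^{(d)}$, and $K^{(d)}$ follow from Lemma 3 and the channel counts in Section VI.

The five operations are linear or bilinear and are continuous in norm. They can therefore be applied to decompositions term by term, and it suffices to treat computable arguments. Operations (P1)–(P3) are then bounded by Lemma 3, since $M+M'\le2MM'$.

Let $F$ be $M$-computable, and let $\mathcal O$ be $\Delta$ or $D\mathcal I$. For $l\ge1$, Lemmas 4 and 5(a) with $k=2^l$ give a $Cl2^lM$-computable array $O^l$ such that

$$
\|\mathcal OF-O^l\|\le C2^{-l}\|F\| .
$$

Here the factor $1/d$ in Lemma 5 cancels the factor $d$ from $D$. With $O^0\triangleq0$, the decomposition $\mathcal OF=\sum_{l\ge1}(O^l-O^{l-1})$ yields

$$
\langle\mathcal OF\rangle_\alpha\le CM^{1-\alpha}\|F\|^\alpha\sum_{l\ge1}l^{1-\alpha}\,2^{(1-2\alpha)l}.
$$

The series converges for $\alpha>1/2$.

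In the acyclic time-invariant case, $\Delta$ needs no approximation. For $D\mathcal I$, Lemma 5(b) with $k=l$ replaces the last series by $\sum_ll^{1-\alpha}\varrho^{\alpha l}$, which converges for every $\alpha>0$. ∎

**Theorem 2.** Let $\gamma>1$. There are $\delta\in(0,\delta_0]$ and $C$, depending only on $n$, $L$, and $\gamma$, with the following property. For every graph with a spanning tree rooted at the leader and every $\varepsilon\in(0,1)$, there is a protocol with at most $\varepsilon^{-\gamma}$ channels whose output $\hat\mu$ satisfies (a)–(c), provided Assumptions 1–3 hold.

(a) The profile $\hat\mu$ has accuracy $\varepsilon$ in $\Omega_\delta$.

(b) Under $\hat\mu$, the set $\Omega_\delta$ is invariant and $|e(t)|\le L\exp(-\lambda(t-t_0)/2)\,|e(t_0)|$.

(c) From any initial point in $\Omega_\delta$, no admissible deviation from $\hat\mu$ lowers the deviating agent's cost by more than $C\varepsilon^2|e(t_0)|^2$.

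If the graph is acyclic and the leader is at rest, the same conclusions hold for every $\gamma>0$.

*Proof:* Take the family of all games on the graph that satisfy the assumptions, restricted to resting leaders for the last assertion. Let $\alpha\triangleq\gamma/(1+\gamma)$. Lemmas 2 and 6 give $\langle\nu^{(d)}\rangle_\alpha\le C^d$. Hence there are a radius $\rho=\rho(n,L,\gamma)>0$ and decompositions $\nu^{(d)}=\sum_lF^{dl}$ into $M_{dl}$-computable fields such that

$$
\sum_{d\ge2}\sum_lM_{dl}^{1-\alpha}s_{dl}^\alpha\le1,\qquad s_{dl}\triangleq\rho^d\|F^{dl}\| .
$$

Let $\theta\triangleq\varepsilon^{1/(1-\alpha)}$, and retain the terms with $s_{dl}\ge\theta M_{dl}$. A retained term satisfies $M_{dl}\le\theta^{-\alpha}M_{dl}^{1-\alpha}s_{dl}^\alpha$. A discarded term satisfies $s_{dl}\le\theta^{1-\alpha}M_{dl}^{1-\alpha}s_{dl}^\alpha$. Consequently,

$$
\sum_{\text{retained}}M_{dl}\le\varepsilon^{-\gamma},\qquad\sum_{\text{discarded}}s_{dl}\le\varepsilon .
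$$

Let $\hat\nu$ be the sum of the local term $\nu^{(1)}$ and the retained terms, and let $\hat\mu\triangleq\Lambda^{-1}R^{-1/2}\hat\nu$. The protocols of the retained terms together use at most $\varepsilon^{-\gamma}$ channels. For complex $|\xi|\le\rho$,

$$
|\hat\nu-\nu^*|\le\varepsilon\rho^{-2}|\xi|^2 . \tag{12}
$$

Choose $\delta\le\min\{\delta_0,\rho/2,\rho^2/L\}$ so small that (10) holds for $\hat\nu$ when $|\xi|<2\delta$. Then (12) gives (a), and (10) gives (b).

To prove (c), let $\hat V_i(t,\xi)$ be the cost $\tilde J_i$ under $\hat\nu$. Since complex trajectories decay exponentially, $\hat V_i$ is holomorphic in $\xi$ for $|\xi|<2\delta$ and is continuously differentiable in $(t,\xi)$. Along these trajectories, (7) and (12) give

$$
\tfrac{d}{dt}V_i+\xi_i^T\tilde Q_i\xi_i+\hat\nu_i^T\hat\nu_i=O(\varepsilon|\xi|^2).
$$

Integration yields $|\hat V_i-V_i|\le C\varepsilon|\xi|^2$. Cauchy's estimate on complex lines then gives

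$$
|D(\hat V_i-V_i)(t,\xi;\eta)|\le C\varepsilon|\xi||\eta|\qquad\text{for }|\xi|<\delta .
$$

Let $\check\nu_i$ be the policy given by the second line of (7) with $\hat V$ in place of $V$. The last bound and (12) imply $|\check\nu_i-\hat\nu_i|\le C\varepsilon|\xi|$.

Suppose that agent $i$ applies $\nu_i$ while the other agents use $\hat\nu$. The sum of $\frac{d}{dt}\hat V_i$ and the running cost is quadratic in $\nu_i$, is minimal at $\check\nu_i$, and vanishes at $\hat\nu_i$. It therefore equals $|\nu_i-\check\nu_i|^2-|\hat\nu_i-\check\nu_i|^2$. For an admissible deviation of finite cost,

$$
\tilde J_i\ge\hat V_i(t_0,\xi(t_0))-C\varepsilon^2\int_{t_0}^\infty|\xi|^2dt .
$$

If the deviation is profitable, then $\tilde J_i\le\hat V_i\le C|\xi(t_0)|^2$, and (11) bounds the integral by $C|\xi(t_0)|^2$. Division by $\Lambda^2$ proves (c). ∎

**Remark 2.** Theorem 2 remains valid if a consensus channel performs only $r_0\triangleq\lceil2\tau\rceil\lceil\log_2(2\tau)\rceil$ updates $w\leftarrow v+\mathcal Aw$, starting from locally computed values.

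To see this, note that the vectors $\mathcal A^k\mathbf 1$ are nonincreasing in $k$, so $\|\mathcal A^k\|_\infty\le\tau/(k+1)$. Hence $\|\mathcal A^{r_0}\|_\infty\le1/(2\tau)$, and $l$ such channels in succession apply $G$ with error at most $2^{-l}$. Substitution into (5) approximates $E^{(d)}$ and $K^{(d)}$ within $C^d2^{-l}$ using $C^dl$ channels. Telescoping again gives $\langle E^{(d)}\rangle_\alpha,\langle K^{(d)}\rangle_\alpha\le C^d$, and the rest of the proof is unchanged.

## VIII. Examples and Lower Bounds

This section gives two examples that delimit Theorem 2. Both use scalar agents $\dot x_i=x_i^2+u_i$ with $R_i=1$, zero offsets, and a leader at rest at the origin. Assumptions 1–3 hold with $L=4$. In the unscaled variables, which are used throughout this section, $K=0$ and

$$
\dot e_i=\mu_i+E_i,\qquad E_i=x_i^2-\sum_ja_{ij}x_j^2 .
$$

### A. The exponent is optimal

For $s\ge2$, consider the $N=2s+2$ agents $c,r,p_1,\dots,p_s,q_1,\dots,q_s$, with $Q_i=1$ and weights

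$$
a_{c0}=\tfrac12,\qquad a_{cq_k}=\tfrac1{2s},\qquad a_{rc}=a_{p_kr}=a_{q_kp_k}=1 .
$$

The graph consists of $s$ cycles $c\to r\to p_k\to q_k\to c$ that share the edge $(c,r)$. Solving (2) gives

$$
x_r=2e_c+2e_r+\frac1s\sum_k(e_{p_k}+e_{q_k}),\quad x_c=x_r-e_r,\quad x_{p_k}=x_r+e_{p_k},\quad x_{q_k}=x_{p_k}+e_{q_k}. \tag{13}
$$

Hence $\tau=8$ and $\Lambda=17$ for every $s$.

Only the edge $(c,r)$ enters the set $\{r,p_1,\dots,p_s\}$. Consider any scheme that evaluates the policies from the current states by sending information along edges. The outputs of $p_1,\dots,p_s$ are then functions of $x_c,x_r,x_{p_1},\dots,x_{p_s}$ and of the total message $w$ that crosses $(c,r)$. Nothing else is assumed. The scheme may use any number of rounds, arbitrary local computations, and full knowledge of the game. The protocols of Section IV-C are included.

**Theorem 3.** For every $\delta\in(0,\delta_0]$ there is $c_0>0$, independent of $s$, with the following property. Suppose that such a scheme has accuracy $\varepsilon<c_0/s$ in $\Omega_\delta$. If $w\in\mathbb R^M$ depends continuously on the state, then $M\ge s-1$. Without any continuity assumption, $w$ takes at least $2^s/(s+1)$ values.

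*Proof:* The proof identifies a term of size $1/s$ through which $\mu^*_{p_k}$ depends on $e_{q_k}$ individually, and shows that the higher-order terms cannot cancel it.

Since $\bar A=-I$, the operator $\mathcal I$ is division by the degree. With $\partial_i\triangleq\partial/\partial e_i$, the recursion (8) gives

$$
V_i^{(3)}=\tfrac23e_iE_i,\qquad X_i^{(2)}=\tfrac23E_i-\tfrac13e_i\partial_iE_i,\qquad4V_i^{(4)}=\nabla V_i^{(3)}X^{(2)}+\big(\mu_i^{(2)}\big)^2 .
$$

For $p=p_k$, one has $E_p=e_p(e_p+2x_r)$. Thus $V_p^{(3)}$, $\mu_p^{(2)}$, and $X_p^{(2)}$ are polynomials in $(e_p,x_r)$ with coefficients independent of $k$. For another such polynomial $\Pi$,

$$
4V_p^{(4)}=\Pi(e_p,x_r)+\tfrac43e_p^2\zeta,\qquad\zeta\triangleq\sum_jG_{rj}X_j^{(2)} .
$$

Furthermore, $\sum_jG_{rj}E_j=x_r^2$, and

$$
\partial_{p_l}E_{p_l}=2(1+\tfrac1s)e_{p_l}+2x_r,\qquad\partial_{q_l}E_{q_l}=2(1+\tfrac1s)e_{q_l}+2x_r+2e_{p_l}.
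$$

On the subspace $e_c=e_r=0$, it follows that

$$
\zeta=-\frac2{3s}\sum_l\Big((1+\tfrac1s)(e_{p_l}^2+e_{q_l}^2)+e_{p_l}e_{q_l}\Big).
$$

Consider the states with $e_c=e_r=0$, $e_{p_l}=h$, and $e_{q_l}=v_l$ for all $l$, where $|v|\le h$. At these states $\mu_{p_k}^{(1)}$ and $\mu_{p_k}^{(2)}$ are independent of $k$. Since $\mu_p^{(3)}=-\frac12\partial_pV_p^{(4)}$,

$$
\mu_{p_k}^{(3)}-\mu_{p_l}^{(3)}=\frac{h^2(v_k-v_l)}{9s}. \tag{14}
$$

To bound the remainder, fix $q\in\{q_1,\dots,q_s\}$ and define

$$
\|F\|_q\triangleq\max_{i\ne q}\sum_{\mathbf j\ni q}|F_{i\mathbf j}|_d ,
$$

where the sum is over index tuples that contain $q$. Then $\|F\|+s\|F\|_q$ is a gauge with a constant independent of $s$, for the following reasons.

- The linear operations act block by block.
- A block of $F\cdot F'$ contains $q$ only if one of its factors does.
- A block of $Z\circ F$ contains $q$ only if the block of $Z$ does, or if the substituted block contains $q$ and belongs to a component $F_l$ with $l\ne q$. Hence $\|Z\circ F\|_q\le\|Z\|_q\|F\|+\|Z\|\|F\|_q$.
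- By (13), $G_{jq}=1/s$ for $j\ne q$. Also $a_{iq}\le1/(2s)$. Hence $\|E\|_q\le C/s$, while $\|\cdot\|_q$ vanishes on $\bar A\xi$ and $W^{(2)}$.

Lemma 2 therefore gives $\|\mu^{(d)}\|_q\le C^d/s$.

By symmetry, $\mu_{p_l}^{(d)}$ at $v$ equals $\mu_{p_k}^{(d)}$ at the vector obtained by exchanging $v_k$ and $v_l$. The exchange affects only blocks that contain $q_k$ or $q_l$. Hence $|\mu_{p_k}^{(d)}-\mu_{p_l}^{(d)}|\le4C^dh^d/s$. Summing over $d\ge4$ and using (14), one can fix $h<\delta/17$, independently of $s$, so small that

$$
\Big|\mu_{p_k}^*-\mu_{p_l}^*-\frac{h^2(v_k-v_l)}{9s}\Big|\le\frac{h^3}{18s}. \tag{15}
$$

Let $c_0\triangleq h^2/36$. Suppose that $v$ and $v'$ have the same sum and produce the same message. By (13), the agents $p_k$ return the same outputs at both states. The accuracy requirement and (15) then give

$$
\frac{h^2}{9s}\big|(v_k-v_l)-(v_k'-v_l')\big|\le4\varepsilon h+\frac{h^3}{9s}<\frac{2h^3}{9s}\qquad\text{for all }k,l. \tag{16}
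$$

The set $\{\sum_kv_k=0,\ |v|=h\}$ is a centrally symmetric sphere of dimension $s-2$. By the Borsuk–Ulam theorem, a continuous map from this sphere to $\mathbb R^M$ with $M\le s-2$ takes equal values at some $v$ and $v'=-v$. Choose $k$ with $|v_k|=h$, and choose $l$ such that $v_l$ has the opposite sign. This contradicts (16), so $M\ge s-1$.

Similarly, two distinct vectors in $\{\pm h\}^s$ with $\lfloor s/2\rfloor$ positive entries violate (16) for some $k,l$. Their messages must therefore differ, and there are at least $2^s/(s+1)$ such vectors. ∎

For small $\varepsilon$, the choice $s=\lceil c_0/\varepsilon\rceil-1$ gives $M\ge c_0/\varepsilon-2$. Hence the general assertion of Theorem 2 fails for every $\gamma<1$, however small $\delta$ is. The choice $\varepsilon=0$ shows that exact evaluation by continuous messages requires $N/2-2$ numbers on one link.

### B. Distant agents cannot be ignored

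Consider the chain $0\to1\to\dots\to N$ with $N=4s$. Let $Q_j=\lambda_j^2$, where $\lambda_j=2$ for $s<j\le2s$ and $\lambda_j=1$ otherwise. Here $\Lambda=N$.

**Theorem 4.** For every $\delta\in(0,\delta_0]$ there is $c_1>0$, independent of $N$, such that no profile in which $\hat\mu_N$ depends only on the states of agents within $N/2$ hops has accuracy better than $c_1$ in $\Omega_\delta$.

*Proof:* The linearized closed loop is $\dot e_j=-\lambda_je_j$, and $E_N=e_N^2+2e_N\sum_{j<N}e_j$. By (8),

$$
\mu_N^{(2)}=-e_N^2-4e_N\sum_{j<N}\frac{e_j}{2+\lambda_j}.
$$

Consider the two states with $e_N=h/N$, with $e_j=\pm h/N$ for $j\le s$, with $e_j=\mp h/N$ for $s<j\le2s$, and with all other errors zero. They have the same $x_j$ for all $j\ge2s$, so $\hat\mu_N$ takes the same value at both.

The values of $\mu_N^{(2)}$ at these states differ by $h^2/(6N)$. By Lemmas 2 and 3, the higher-order terms are at most $Ch^3/N$. For small $h$, chosen independently of $N$, both states lie in $\Omega_\delta$ and the values of $\mu_N^*$ differ by at least $h^2/(12N)$. The error at one of them is therefore at least $(h/24)|e|$. ∎

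On the same chains, Theorem 2 attains accuracy $\varepsilon$ with $\varepsilon^{-\gamma}$ channels for any $\gamma>0$, in the neighborhood corresponding to $\gamma$.

## IX. Concluding Remarks

A decentralized method is developed to generate feedback-Nash policies for the formation tracking game with relative control errors. For analytic, matched, and uniformly stabilizable agents near the formation, a number of scalar signals independent of the graph replaces communication with all extended neighbors. The infimum of the attainable exponents is one over all graphs with a spanning tree. It is zero over acyclic graphs with a resting leader.

The bounds concern the number of signals on a link. The number of averaging rounds and the size of the neighborhood still depend on the graph, and no bound is claimed on the offline design effort. Since each agent uses only its own model, the protocol could be paired with a local identifier such as the one in [1]. The stability of that adaptive scheme remains to be analyzed.
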